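# At Infinite Width, the Impact of Data Heterogeneity on FedAvg Depends on the Parity of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg) on an infinitely wide network is known to track centralized gradient descent when clients train only briefly between rounds. We ask how many rounds heterogeneous data cost when both width and local training are unlimited. For ReLU-type networks of any depth with inputs on the sphere $\mathbb S^d$, the answer depends on whether $d$ is odd or even. For odd $d$, FedAvg converges linearly however the sphere is divided among the clients. For even $d$ and clients that meet along a smooth interface, the worst-case loss after $t$ rounds has exact order $t^{-3/2}$, and the loss on a generic smooth target has exact order $t^{-3}$. No fixed number of local steps gives a worst-case rate better than polynomial. Appending one coordinate of pure noise to the inputs restores linear convergence. We also separate the two parities for finite datasets.

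## 1 Introduction

In federated learning (FL), clients take $\tau$ steps of gradient descent (GD) on their own data and a server averages the resulting models (McMahan et al., 2017). The purpose of a large $\tau$ is to save communication. The obstacle is that clients with different data pull the model in different directions.

Jian and Liu (2025) argue that width removes this obstacle. In the neural tangent kernel (NTK) limit, they obtain linear convergence and identify $t$ rounds of FedAvg with $t\tau$ centralized steps. However, the identification discards terms of order $\eta_0^2\tau^2$, where $\eta_0$ is the normalized learning rate, and their contraction factor tends to one as the dataset grows. This leaves a natural question: **if width, data and local computation are all abundant, how many rounds does heterogeneity still cost?**

With identically distributed clients, one round suffices in this regime. We study clients that occupy different regions of the input space. Our contributions are:

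- **Linear convergence in odd dimension.** We determine the spectral gap of a round up to a constant that does not depend on the partition (Theorem 1).
- **Sharp polynomial rates in even dimension.** With local training run to convergence, the loss has order $t^{-3/2}$ in the worst case and $t^{-3}$ for generic smooth targets (Theorem 2). Tuning $\tau$ improves the worst-case exponent, but the rate stays polynomial (Theorem 3).
- **A remedy.** One uninformative input coordinate turns the polynomial rate into a linear one (Corollary 1).
- **Finite samples.** With $N$ samples per client, $O(\log N)$ rounds give test loss $N^{-c}$ in odd dimension. In even dimension, the worst-case test loss is still at least $1/\mathrm{polylog}\,N$ after nearly $\log^2N$ rounds, for every $\tau$ (Theorem 4).

## 2 Related Work

**Data heterogeneity.** Guarantees that local steps save rounds usually assume that the clients' gradients or Hessians are close (Woodworth et al., 2020; Patel et al., 2026). We allow disjoint supports.

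**Overparameterized FL.** Huang et al. (2021), Song et al. (2023) and Jian and Liu (2025) prove linear rates on a fixed dataset, governed by its conditioning. The closest work is Su et al. (2021), who analyze FedAvg in a reproducing kernel Hilbert space (RKHS). They obtain the rate $1/t$ for general kernels and a linear rate for kernels of finite rank. For the infinite-rank kernels considered here, we improve $1/t$ to the exact rate under unlimited local training. The interpretation of long local training as averaged projections appears in Zhang and Li (2019) and Zhu et al. (2024).

**Projection methods.** Projection methods converge linearly or arbitrarily slowly according to whether a sum of subspaces is closed (Bauschke et al., 2009). Reich and Zalas (2023) give optimal polynomial bounds for cyclic projections started in that sum. These results do not say which case a neural kernel falls into, or how smooth targets behave. We use the product space of Pierra (1984).

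**Parity and Sobolev spaces.** Our mechanism has classical precedents. Lévy's Brownian motion has a Markov property only in odd dimension (McKean, 1963). Half-integer Sobolev spaces are exceptional for gluing (Lions and Magenes, 1972), which causes logarithmic factors in domain decomposition (Bramble et al., 1986). In learning theory, Rakhlin and Zhai (2019) assumed odd dimension for technical reasons, and Buchholz (2022) removed that assumption. We know of no earlier result in which parity decides the convergence rate of FedAvg.

## 3 Notations and Problem Formulation

Let $\mathbb S=\mathbb S^d\subset\mathbb R^{d+1}$. There are $M$ clients with weights $p_i>0$ summing to one. Client $i$ has input distribution $\mu_i$ with support $S_i\subset\mathbb S$, and $\mu=\sum_ip_i\mu_i$. Labels are $y=f^*(x)$.

Infinite width means that the network is replaced by its linearization, with the analytic NTK $\Theta$ as kernel (Jacot et al., 2018; Lee et al., 2019). We subtract the initial output, so $f^0=0$. All our statements concern this kernel model.

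Let $\mathcal H$ be the RKHS of $\Theta$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $f^*\in\mathcal H$. The local NTK operator is
$$\Theta_iu=\int\Theta(\cdot,x)u(x)\,d\mu_i(x),\qquad\text{so that}\qquad\langle u,\Theta_iu\rangle=\|u\|_{L^2(\mu_i)}^2 .$$
Fix $\eta_0>0$ with $\eta_0\Theta(x,x)\le1$. A local GD step on the squared loss multiplies the error by $G_i=I-\eta_0\Theta_i$.

Let $V_i$ be the orthogonal complement of the functions vanishing on $S_i$, and let $P_i$ be the orthogonal projection onto $V_i$. Then $G_i^\tau$ converges strongly to $G_i^\infty:=I-P_i$. For $\tau\in\{1,2,\dots,\infty\}$, the global model after $t\ge1$ rounds satisfies
$$f^*-f^t=T_\tau^tf^*,\qquad T_\tau=\sum_ip_iG_i^\tau,\qquad A_\tau:=I-T_\tau .$$

Let $\iota:\mathcal H\to L^2(\mu)$ be the inclusion. The loss and the worst-case loss are
$$\Phi_t=\|f^t-f^*\|^2_{L^2(\mu)},\qquad\mathcal E(t,\tau)=\sup_{\|f^*\|\le1}\Phi_t=\|\iota T_\tau^t\|^2=\|T_\tau^t\iota^*\|^2 .$$
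Spectral calculus gives
$$\eta_0\Theta_i\preceq I-G_i^\tau\preceq\eta_0\tau\Theta_i,\qquad\eta_0\iota^*\iota\preceq A_\tau\preceq\eta_0\tau\,\iota^*\iota,\qquad A_\tau\preceq A_\infty. \tag{1}$$
Hence $\mathcal E(t,\tau)\le1/(2\eta_0t)$ always. If all $\mu_i$ coincide, then $\mathcal E(t,\tau)\le1/(2\eta_0t\tau)$ and $\mathcal E(1,\infty)=0$.

## 4 Convergence Analysis

This section determines where heterogeneous clients lie between these two baselines. Assumption 1 holds throughout. The others are invoked when needed.

**Assumption 1 (network).** The network is fully connected, has at least two layers and has biases, in the NTK parameterization. The activation is smooth away from $0$, with polynomially bounded derivatives. Its lowest derivative that jumps at $0$ has finite order $a\ge1$. For ReLU, leaky ReLU and SELU, $a=1$.

**Assumption 2 (partition).** $M\ge2$ and $S_i=\overline{\Omega_i}$, where the $\Omega_i$ are disjoint Lipschitz open sets whose closures cover $\mathbb S$. Each $\mu_i$ has a smooth positive density on $\overline{\Omega_i}$.

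**Assumption 3 (smooth interface).** $\Gamma=\bigcup_i\partial\Omega_i$ is a smooth closed hypersurface, each component of which separates two clients.

Let $K$ be the integral operator of $\Theta$ for surface measure. By the main theorem of Holzmüller and Schölpple (2026), which extends Bietti and Bach (2021) and Chen and Xu (2021), the eigenvalue of $K$ on spherical harmonics of degree $l\ge0$ is
$$\asymp(1+l)^{-2m},\qquad m=\frac{d-1}2+a. \tag{2}$$
This is the only property of the network that we use. It says that $\|u\|_\sigma:=\|K^{-\sigma/2m}u\|_{L^2}$ is a norm on the Sobolev space $H^\sigma=H^\sigma(\mathbb S)$, and that $\mathcal H=H^m$. The order $m$ is an integer exactly when $d$ is odd.

Positive constants $c,C,\alpha$ may depend on $\Theta$, $\eta_0$ and the $p_i,\mu_i$, but never on $t$, $\tau$ or the sample size.

**Theorem 1 (odd dimension).** Let $d$ be odd. Let the $\mu_i$ be arbitrary, subject to $\mathcal X=\bigcup_iS_i$ being $\mathbb S$ or the closure of a Lipschitz open set. Let $P$ project onto the orthogonal complement of the functions vanishing on $\mathcal X$, and put
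$$\underline p=\min_{x\in\mathcal X}\sum_{i:\,x\in S_i}p_i .$$
There is $c_0>0$, depending only on $\Theta$ and $\mathcal X$, such that
$$1-\underline p\le\|T_\infty P\|\le1-c_0\underline p .$$
In particular, for $\tau=\infty$ and $x\in\mathcal X$,
$$|f^t(x)-f^*(x)|\le\Theta(x,x)^{1/2}(1-c_0\underline p)^t\|f^*\|.$$

**Theorem 2 (even dimension).** Let $d$ be even, let $\tau=\infty$, and let Assumption 2 hold.

(a) Under Assumption 3, $\mathcal E(t,\infty)\asymp t^{-3/2}$.

(b) Under Assumption 3, $\Phi_t\le Ct^{-3}\|f^*\|_{2m}^2$ for all $f^*\in H^{2m}$. For $f^*$ outside a closed subspace of $H^{2m}$ of infinite codimension, $\Phi_t\ge c(f^*)\,t^{-3}$ for all $t$, with $c(f^*)>0$.

(c) Without Assumption 3, suppose that $\Omega_1$ and $\Omega_2$ occupy the two halves of some smooth coordinate cube, as adjacent Voronoi cells do. Then $\mathcal E(t,\infty)\ge ct^{-C}$.

**Theorem 3 (any number of local steps).** Let $d$ be even and let Assumptions 2 and 3 hold. For all $t$ and all finite $\tau$,
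$$c\,t^{-7}\le\mathcal E(t,\tau)\le C\big(t^{-2}\log(2\tau)+\tau^{-\alpha}\big).$$

**Corollary 1 (a noise coordinate).** Let $d$ be even and let the $S_i$ cover $\mathbb S$. Replace each input $x$ by $(x\cos\omega,\sin\omega)\in\mathbb S^{d+1}$, with $\omega$ independent and uniform on $[-\pi/4,\pi/4]$, and keep its label. With $\tau=\infty$, the resulting models satisfy
$$\sup_{x\in\mathbb S}|f^t(x,0)-f^*(x)|\le C(1-c\underline p)^t\|f^*\|_{m+1/2}.$$

Full proofs are in Appendices B–D.

**Proof Sketch.**

[**Step 1**] Client $i$ sees the $H^m$ norm of the error on its own region. For integer $m$, the squared norm is the integral of a local quantity, so the clients jointly see a fixed fraction of it. This gives Theorem 1.

[**Step 2**] For $m=k+\frac12$, a jump in the $k$-th normal derivative across $\Gamma$ has infinite global norm but finite local norms. Smoothing it over $n$ dyadic scales costs squared global norm $n$ and leaves squared local error $1/n$. This trade-off is optimal (Lemma 3).

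[**Step 3**] The trade-off determines the spectral measure of a round near the eigenvalue one, and with it the exponent $3/2$ (Lemma 4).

[**Step 4**] We split a smooth target among the clients and remove the jumps of order below $k$ by a projection. A jump of order $k$ generically remains. This gives Theorem 2.

[**Step 5**] Fast convergence with a large finite $\tau$ would produce a function that beats the trade-off of Step 2. This gives the lower bound of Theorem 3.

**Remark 1 (Round complexity).** Under Assumptions 2 and 3, with the best $\tau$, worst-case loss $\delta$ takes $O(\log(1/\delta))$ rounds in odd dimension. It takes at least $c\,\delta^{-1/7}$ rounds in even dimension. Neither the depth nor the order $a$ changes this.

**Remark 2 (Too much local training hurts).** In even dimension, $\tau=\lceil t^{2/\alpha}\rceil$ gives loss $O(t^{-2}\log t)$, which beats the $t^{-3/2}$ of $\tau=\infty$. The loss is therefore not monotone in $\tau$, and the lower bound of Theorem 3 needs its own argument.

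## 5 Generalization Performance

We now give each client at least $N$ independent samples from $\mu_i$ and keep the weights $p_i$. Hats denote the operators built from the empirical measures. The worst-case test loss is $\hat{\mathcal E}(t,\tau)=\|\iota\hat T_\tau^t\|^2$.

**Theorem 4.** Let Assumption 2 hold and let $N$ be sufficiently large. With probability at least $1-1/N$, the following hold simultaneously in $t$ and $\tau\le\infty$.

(a) If $d$ is odd, then for a constant $q<1$,
$$\hat{\mathcal E}(t,\tau)\le C(q^t+\tau^{-\alpha}+N^{-\alpha}).$$

(b) If $d$ is even and Assumption 3 holds, then
$$\hat{\mathcal E}(t,\tau)\asymp t^{-3/2}\quad\text{for }\tau\ge N^{1/4},\ t\le\frac{c\log^2N}{\log\log N},$$
$$\hat{\mathcal E}(t,\tau)\ge ct^{-7}\quad\text{for }\tau\le N^{1/4},\ t\le N^{1/20}.$$

The proof is in Appendix E.

**Remark 3 (A contraction factor independent of the dataset size).** The factor $q$ in (a) does not involve $N$ or the smallest eigenvalue of the NTK Gram matrix. Part (b) shows that no bound of this form holds in even dimension.

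## 6 A Worked Example

We report no experiments. Instead we show that the slowdown already occurs for constant labels.

Take a ReLU network on $\mathbb S^2$. Two clients of equal weight are uniform on the hemispheres $\{\pm x\cdot e>0\}$, and $f^*\equiv1$. We claim that $\Phi_t\asymp t^{-3}$ for $\tau=\infty$.

In the notation of Appendix C.1, $k=1$ and we must check that $\kappa(f^*)\ne0$. The difference $g_1^0-g_2^0$ is a positive multiple of $w=K\,\mathrm{sign}(x\cdot e)\in H^3\subset C^1$. By reflection symmetry, $w$ vanishes on the equator $\Gamma$. So $\Pi\mathbf g^0=\mathbf g^0$, and $\kappa(f^*)$ is a nonzero multiple of the normal derivative of $w$.

For $x\in\Gamma$, rotation invariance gives
$$w(x\cos\theta+e\sin\theta)=\int_{\mathbb S}\Theta(x,y)\,\mathrm{sign}\big(y\cdot(e\cos\theta+x\sin\theta)\big)\,dy .$$
The derivative at $\theta=0$ is $2\int_\Gamma\Theta(x,y)(x\cdot y)\,dy$. Its integral over $x\in\Gamma$ equals $2\sum_b\|K(y_b\delta_\Gamma)\|^2$, where $\delta_\Gamma$ is arc length. This is positive because $K$ is injective, which proves the claim. By Corollary 1, the same problem with a noise coordinate converges linearly.

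## 7 Conclusion and Future Directions

Infinite width does not remove the communication cost of heterogeneity. For clients on adjacent regions, that cost is logarithmic in the accuracy in odd dimension and polynomial in even dimension.

Several questions remain. Theorem 3 places the exponent for the best fixed $\tau$ between $2$ and $7$, and we have not determined it. Our lower bounds do not cover schedules in which $\tau$ changes between rounds. We also assume noiseless labels and do not track how the constants depend on $d$, so the size of the effect on high-dimensional data at finite width is open.

## A Essential Lemmas

For a Lipschitz open set $\Omega$, let $H^\sigma(\Omega)$ be the space of restrictions of $H^\sigma$, with the quotient norm. We use three standard facts.

**(F1)** The spaces $H^\sigma(\Omega)$, $\sigma\in\mathbb R$, form an interpolation scale. On a bounded range of $\sigma$, their norms are therefore equivalent to those of a Hilbert scale, and the usual interpolation inequalities hold. For integer $\sigma\ge0$, the squared norm is equivalent to $\sum_{j\le\sigma}\int_\Omega|\nabla^ju|^2$ (Chandler-Wilde et al., 2015; McLean, 2000, Ch. 3).

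**(F2)** $C_c^\infty(\Omega)$ is dense among the elements of $H^\sigma$ supported in $\overline\Omega$, for every real $\sigma$ (McLean, 2000, Thm. 3.29).

**(F3)** Let $\partial\Omega$ be smooth and $\sigma>j+\frac12$. The normal derivatives of orders $0,\dots,j$ map $H^\sigma(\Omega)$ boundedly onto $\prod_{b\le j}H^{\sigma-b-1/2}(\partial\Omega)$. If also $\sigma<j+\frac32$, a function that is $H^\sigma$ on both sides, with these traces matching, is $H^\sigma$ across the boundary, with comparable norm (Lions and Magenes, 1972, Ch. 1, Thms. 9.4, 11.4, 11.5).

Assumption 2 holds for the rest of this appendix. Then $\|P_iu\|=\|u\|_{H^m(\Omega_i)}$. For $v\in V_i$, the distribution $K^{-1}v$ is supported in $\overline{\Omega_i}$. So (F2) gives
$$K\,C_c^\infty(\Omega_i)\text{ is dense in }V_i\cap H^{m+\epsilon}\text{ for the norm }\|\cdot\|_{m+\epsilon},\quad\epsilon\ge0. \tag{3}$$
If $\rho$ is the density of $\mu$, then $\iota^*\phi=K(\rho\phi)$ is an isomorphism from $L^2(\mu)$ onto $H^{2m}$. Hence
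$$\mathcal E(t,\tau)\asymp\|T_\tau^t\|^2_{H^{2m}\to\mathcal H}. \tag{4}$$

The first lemma is a Hilbert space version of an argument of Shneiberg (1974).

**Lemma 1 (Projections preserve some extra smoothness).** Let $X_\sigma$ and $Y_\sigma$ be Hilbert scales with norms $\|\Lambda^\sigma\cdot\|$ and $\|\Lambda'^\sigma\cdot\|$, where $\Lambda,\Lambda'\succeq cI$. Let $B:X_\sigma\to Y_\sigma$ be bounded for $|\sigma|\le\frac12$ and onto for $\sigma=0$. Let $\Pi$ be the orthogonal projection of $X_0$ onto $\ker B$. For small $\epsilon\ge0$, $\Pi$ preserves $X_\epsilon$, and $\Pi^{(\epsilon)}=\Lambda^\epsilon\Pi\Lambda^{-\epsilon}$ satisfies
$$\|\Pi^{(\epsilon)}-\Pi\|\le C\epsilon,\qquad\|\Pi^{(\epsilon)}\|\le1+C\epsilon^2 .$$

*Proof.* After complexification, $B_z=\Lambda'^zB\Lambda^{-z}$ is bounded and holomorphic on $|\mathrm{Re}\,z|<\frac12$. So $\|B_{\pm\epsilon}-B\|\le C\epsilon$. Since $BB^*$ is invertible, so is $B_\epsilon B_{-\epsilon}^*=\Lambda'^\epsilon BB^*\Lambda'^{-\epsilon}$ for small $\epsilon$. Conjugating $\Pi=I-B^*(BB^*)^{-1}B$ gives
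$$\Pi^{(\epsilon)}=I-B_{-\epsilon}^*(B_\epsilon B_{-\epsilon}^*)^{-1}B_\epsilon,$$
which proves the first bound.

Relative to its range and the orthogonal complement, an idempotent $Q$ has the form $\begin{pmatrix}I&X\\0&0\end{pmatrix}$. Thus $\|Q\|^2\le1+\|X\|^2=1+\|Q-Q^*\|^2$. Apply this to $Q=\Pi^{(\epsilon)}$ and use $\Pi=\Pi^*$. ∎

We apply Lemma 1 twice, with $\Lambda=K^{-1/2m}$. First, restriction to $\Omega_i$ gives the conclusion for $I-P_i$, by (F1).

For the second application, let $\mathbf H=\mathcal H^M$ with inner product $\sum_ip_i\langle u_i,v_i\rangle$. For $\mathbf g\in\mathbf H$, let $g$ be the function equal to $g_i$ on $\Omega_i$. Suppose $d$ is even, so that $m=k+\frac12$ with an integer $k\ge1$, and let Assumption 3 hold. Choose rescaled normal coordinates $(y,r)\in\Gamma\times(-1,1)$ near $\Gamma$, and define the jumps
$$[\mathbf g]_j=\partial_r^jg|_{r=0+}-\partial_r^jg|_{r=0-}.$$
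By (F3), Lemma 1 applies to $B\mathbf g=([\mathbf g]_j)_{j<k}$. From now on $\Pi$ denotes the projection of $\mathbf H$ onto the kernel of this map. Fix $\epsilon_0\in(0,\frac12)$ small enough for both applications.

**Lemma 2 (Finite training and finite samples).** Let $\hat\Theta_i$ be $\Theta_i$ or its empirical version, and let $\xi=1/\tau+\|\hat\Theta_i-\Theta_i\|$. Uniformly in $0\le\epsilon\le\epsilon_0$,
$$\|(\hat G_i^\tau-G_i^\infty)u\|\le C\xi^{\epsilon/4m}\|u\|_{m+\epsilon}.$$

*Proof.* The samples lie in $S_i$, so $\hat G_i^\tau-G_i^\infty=\hat G_i^\tau P_i$. This is a contraction, which settles $\epsilon=0$. By interpolation it remains to treat $\epsilon=\epsilon_0$.

Put $v=P_iu$ and $w=\hat G_i^{2\tau}v$. Lemma 1 gives $\|v\|_{m+\epsilon}\le C\|u\|_{m+\epsilon}$. Also $\|w\|\le\|v\|$, and
$$\|w\|^2_{L^2(\mu_i)}\le\langle w,\hat\Theta_iw\rangle+\|\hat\Theta_i-\Theta_i\|\,\|v\|^2\le C\xi\|v\|^2 .$$
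The inequality $\langle v',w\rangle\le\|v'\|_{m+\epsilon}\|w\|_{H^{m-\epsilon}(\Omega_i)}$ holds for $v'\in KC_c^\infty(\Omega_i)$ by duality, and hence for $v'=v$ by (3). With (F1),
$$\|\hat G_i^\tau v\|^2=\langle v,w\rangle\le C\|v\|_{m+\epsilon}\|w\|_{L^2(\Omega_i)}^{\epsilon/m}\|w\|^{1-\epsilon/m}\le C\xi^{\epsilon/2m}\|u\|^2_{m+\epsilon}.\qquad∎$$

For $\mathbf g\in\mathbf H$ and $u\in\mathcal H$, define the local misfit
$$\beta(u)=\sum_ip_i\|g_i-u\|^2_{H^m(\Omega_i)} .$$

**Lemma 3 (Cost of smoothing a jump).** Let $d$ be even, let Assumption 3 hold, and let $\epsilon=\epsilon_0$. Suppose that $\|g_i\|_{m+\epsilon}\le1$ for all $i$ and $[\mathbf g]_j=0$ for $j<k$.

(a) For every integer $n\ge1$ there are $u_n,u_n'\in\mathcal H$ with
$$\|u_n\|^2+\|u_n'\|^2\le Cn,\qquad\beta(u_n)\le C/n,\qquad\|g-u_n'\|_{L^2}\le C2^{-mn}.$$

(b) If $[\mathbf g]_k\ne0$, then $\beta(u)\ge c(\mathbf g)/(1+\|u\|^2)$ for every $u\in\mathcal H$.

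*Proof of (a).* By (F3), $h=[\mathbf g]_k$ is bounded in $H^\epsilon(\Gamma)$. Expand $h=\sum_bh_b\varphi_b$ in an orthonormal basis with $(1-\Delta_\Gamma)\varphi_b=\omega_b^2\varphi_b$. Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$. For $l\ge0$ put
$$z_l(y,r)=\sum_bh_b\varphi_b(y)\,\chi(\omega_{bl}r)\,\frac{r_+^k}{k!},\qquad\omega_{bl}=\max(\omega_b,2^l).$$
Each $z_l$ has the same jumps as $g$ in orders $0,\dots,k$.

On $\Gamma\times\mathbb R$, the squared $H^\sigma$ norm of $\sum_b\varphi_b(y)\psi_b(r)$ is equivalent to $\sum_b\int(\omega_b^2+\zeta^2)^\sigma|\hat\psi_b(\zeta)|^2d\zeta$. If $\psi_b(r)=\omega^{-k}\psi(\omega r)$ with $\psi\in C_c^\infty$, $\omega\ge\omega_b$ and $\sigma\ge0$, then by scaling the $b$-th term is at most $C_\psi\,\omega^{2(\sigma-m)}$.

We apply this to two profiles:

- On $r>0$, $z_l$ is the restriction of such a series with $\psi(r)=\chi(r)r^k/k!$. On $r<0$ it vanishes.
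- On the whole collar, $z_l-z_{l+1}$ has profiles $(\chi(r)-\chi(\theta r))r_+^k/k!$ with $1\le\theta\le2$. These vanish near $0$ and form a bounded family in $C_c^\infty$.

Since $2^l\le\omega_{bl}\le2^l\omega_b$, we obtain for $\sigma\in\{0,m-\epsilon,m+\epsilon\}$
$$\sum_i\|z_l\|_{H^\sigma(\Omega_i)}+\|z_l-z_{l+1}\|_\sigma\le C2^{(\sigma-m)l}. \tag{5}$$

In a Hilbert scale, the bounds $\|w_l\|_{m\pm\epsilon}\le C2^{\pm\epsilon l}$ imply $|\langle w_l,w_{l'}\rangle_m|\le C2^{-\epsilon|l-l'|}$. A sum of $n$ such terms therefore has squared norm at most $Cn$ at order $m$.

By (F3), $g-z_0$ is bounded in $H^{m+\epsilon}$. Define
$$u_n'=g-z_n=(g-z_0)+\sum_{l<n}(z_l-z_{l+1}),\qquad u_n=\frac1n\sum_{l=1}^nu_l' .$$
The preceding observation on $\mathbb S$ bounds both squared norms by $Cn$. The same observation on each $\Omega_i$, applied to $g-u_n=\frac1n\sum_{l=1}^nz_l$, gives $\beta(u_n)\le C/n$. The last claim is (5) with $\sigma=0$.

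*Proof of (b).* Choose a smooth $\varphi$ on $\Gamma$ with $\int\varphi h=1$, and put $F_w(r)=\int_\Gamma\varphi(y)\,\partial_r^kw(y,r)\,dy$. On the collar and on each half of it, $w\mapsto F_w$ is bounded from $H^{k+\sigma}$ to $H^\sigma$ for $\sigma=0,1$, and hence for $0\le\sigma\le1$.

Let $F_l^\pm(w)$ be the mean of $F_w$ on $\pm(2^{-l-1},2^{-l})$, and let $D_l=F_l^+-F_l^-$. For intervals $I,I'$ of length $\asymp2^{-l}$ within distance $C2^{-l}$ of each other, Jensen's inequality bounds the squared difference of the two means by
$$C\int_I\int_{I'}\frac{|F_w(r)-F_w(r')|^2}{|r-r'|^2}\,dr\,dr' .$$
The integrand is that of the $H^{1/2}$ seminorm. Summing over opposite intervals for $u$, and over consecutive intervals for $w=g-u$, gives
$$\sum_lD_l(u)^2\le C\|u\|^2,\qquad F_0^\pm(w)^2+\sum_l\big(F_{l+1}^\pm(w)-F_l^\pm(w)\big)^2\le C\beta(u).$$
By Cauchy–Schwarz, $D_l(w)^2\le Cl\beta(u)$ for $l\ge1$.

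On each side $F_g\in H^{1/2+\epsilon}$ is continuous up to $0$, so $D_l(g)\to\int\varphi h=1$. Let $n=\lceil C_1(1+\|u\|^2)\rceil$ with $C_1=C_1(\mathbf g)$ large. Some $l\in[n,2n]$ has $|D_l(u)|\le\frac14$ and $D_l(g)\ge\frac34$. Then $\frac14\le D_l(w)^2\le Cn\beta(u)$. ∎

Define $R:\mathcal H\to\mathbf H$ by $Ru=(P_iu)_i$, so that $R^*R=A_\infty$. For $\mathbf g\in\prod_iV_i$ we have
$$R^*\mathbf g=\sum_ip_ig_i,\qquad\beta(u)=\|\mathbf g-Ru\|^2 .$$

**Lemma 4 (From smoothing cost to decay).** Let $\mathbf g\in\prod_iV_i$ and $f=R^*\mathbf g$. If the conclusion of Lemma 3(a) holds, then $\langle f,T_\infty^tf\rangle\le Ct^{-3/2}$. If that of Lemma 3(b) also holds, then $\langle f,T_\infty^tf\rangle\ge c(\mathbf g)\,t^{-3/2}$.

*Proof.* Let $\nu$ be the spectral measure of $RR^*$ at $\mathbf g$. It lives on $[0,1]$, and
$$\langle f,T_\infty^tf\rangle=\int x(1-x)^t\,d\nu,\qquad\mathcal K(\lambda):=\min_u\{\beta(u)+\lambda\|u\|^2\}=\int\frac{\lambda}{\lambda+x}\,d\nu .$$
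Taking $u=u_n$ with $n=\lceil\lambda^{-1/2}\rceil$ gives $\mathcal K(\lambda)\le C\sqrt\lambda$ for $\lambda\le1$. Since $x(1-x)^t\le C/(t(1+tx))$, we get $\langle f,T_\infty^tf\rangle\le Ct^{-1}\mathcal K(1/t)\le Ct^{-3/2}$.

Lemma 3(b) gives $\mathcal K(\lambda)\ge c\sqrt\lambda$ for $\lambda\le1$. Let $b>1$ and $b\lambda\le1$. The range $x<\lambda/b$ contributes at most $2\mathcal K(\lambda/b)$ to $\mathcal K(\lambda)$. The range $x>b\lambda$ contributes at most $(2/b)\mathcal K(b\lambda)$. Both are at most $C\sqrt{\lambda/b}$. For a large constant $b$, therefore, $\nu([\lambda/b,b\lambda])\ge c\sqrt\lambda/2$.

Take $\lambda=1/(2bt)$. On this interval $x(1-x)^t\ge\lambda/(2b)$, which gives the lower bound. ∎

## B Proof of Theorem 1 and Corollary 1

### B.1 Bounding the Spectral Gap

Here $m$ is an integer. The function $u-P_iu$ vanishes on $S_i$. The weak gradient of an $H^1$ function vanishes almost everywhere on its zero set. Applying this $m$ times gives $\nabla^jP_iu=\nabla^ju$ almost everywhere on $S_i$, for all $j\le m$. By (F1),
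$$\langle u,A_\infty u\rangle=\sum_ip_i\|P_iu\|^2\ge c\sum_ip_i\int_{S_i}\sum_{j\le m}|\nabla^ju|^2\ge c\,\underline p\int_{\mathcal X}\sum_{j\le m}|\nabla^ju|^2\ge c_0\underline p\,\|Pu\|^2 .$$
The constants depend only on $\Theta$ and $\mathcal X$. Since $P_iP=PP_i=P_i$, the operator $T_\infty\succeq0$ commutes with $P$, and $\|T_\infty P\|\le1-c_0\underline p$. The pointwise bound follows from $|v(x)|\le\Theta(x,x)^{1/2}\|Pv\|$ on $\mathcal X$.

For the lower bound, let $x_0$ attain $\underline p$. Take a smooth $u$ with $u(x_0)\ne0$ that vanishes on every $S_i$ not containing $x_0$. Then $Pu\ne0$, and $P_iPu=0$ for those clients. So $\langle Pu,A_\infty Pu\rangle\le\underline p\|Pu\|^2$. ∎

### B.2 Adding a Noise Coordinate

The new supports cover the band $|\omega|\le\pi/4$ in the odd-dimensional sphere $\mathbb S^{d+1}$. By (2), the new RKHS is $H^{m+1/2}(\mathbb S^{d+1})$. On the band, the labels equal $\chi(\omega)f^*(x)$, where $\chi$ is a smooth cutoff equal to $1$ on the band and $0$ near the poles. This function has RKHS norm at most $C\|f^*\|_{m+1/2}$. Apply Theorem 1. ∎

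## C Proof of Theorem 2

Write $T=T_\infty$ and $\epsilon=\epsilon_0$.

### C.1 The Jump Associated with a Target

For $f^*\in H^{2m}$ define
$$g_i^0=p_i^{-1}K(\mathbf 1_{\Omega_i}K^{-1}f^*),\qquad\mathbf g=\Pi\mathbf g^0,\qquad\kappa(f^*)=[\mathbf g]_k .$$
Then $g_i^0\in V_i\cap H^{2m}$ and $R^*\mathbf g^0=f^*$.

The difference $\mathbf g^0-\mathbf g$ is orthogonal to every tuple with no jumps of order below $k$. Such tuples include $\prod_iV_i^\perp$, and they include the range of $R$ because $P_iu=u$ on $\Omega_i$. Together with Lemma 1, this gives
$$\mathbf g\in\prod_iV_i,\qquad R^*\mathbf g=f^*,\qquad\|g_i\|_{m+\epsilon}\le C\|f^*\|_{2m}. \tag{6}$$
In particular, $\kappa:H^{2m}\to H^\epsilon(\Gamma)$ is bounded and linear.

We claim that its range is dense. Given $h\in H^\epsilon(\Gamma)$, (F3) provides $\mathbf w\in(H^{m+\epsilon})^M$ with jumps $(0,\dots,0,h)$. The tuple $\mathbf v=(P_iw_i)_i$ has the same jumps, so $\Pi\mathbf v=\mathbf v$. It lies in $(H^{m+\epsilon})^M$ by Lemma 1. By (3), it is a limit in that space of tuples $(K\psi_i)_i$ with $\psi_i\in C_c^\infty(\Omega_i)$. Each such tuple is the $\mathbf g^0$ of the smooth target $\sum_ip_iK\psi_i$. By continuity of $\Pi$ and of the trace, the values of $\kappa$ at these targets converge to $h$.

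Since $\dim\Gamma\ge1$, the closed subspace $\ker\kappa$ has infinite codimension. Some smooth targets lie outside it.

### C.2 Proof of (a) and (b)

By (6) and Lemmas 3 and 4,
$$\|T^tf^*\|^2=\langle f^*,T^{2t}f^*\rangle\le Ct^{-3/2}\|f^*\|_{2m}^2,$$
with a matching lower bound when $\kappa(f^*)\ne0$. With (4), this proves (a).

For (b), the upper bound is
$$\Phi_t^{1/2}\le\|\iota T^{\lfloor t/2\rfloor}\|\,\|T^{\lceil t/2\rceil}f^*\|\le Ct^{-3/2}\|f^*\|_{2m}.$$
If $\kappa(f^*)\ne0$, then
$$c(f^*)\,t^{-3/2}\le\langle f^*,T^tf^*\rangle\le\|f^*\|_{2m}\|T^tf^*\|_0\le C\|f^*\|_{2m}\Phi_t^{1/2}.$$

### C.3 Proof of (c)

Use coordinates $(y,r)$ in the cube, with $\Omega_1$ given by $r>0$. Take a nonzero smooth $h(y)$ of compact support, and set
$$w=h(y)\chi(r)\frac{r^k}{k!},\qquad z_l=h(y)\chi(2^lr)\frac{r_+^k}{k!},\qquad\mathbf g=(P_1w,0,\dots,0).$$
Then $g=z_0$, and (5) holds by scaling. The rest of the proof of Lemma 3 takes place inside the cube, with $\varphi$ a multiple of $h$. So both of its conclusions hold.

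Lemma 4 now gives $\|T^tf\|\ge ct^{-3/4}$ for $f=p_1P_1w$, which lies in $H^{m+\epsilon}$ by Lemma 1. Since $T$ is a contraction on $\mathcal H$, interpolation gives
$$ct^{-3/4}\le\|T^t\|_{H^{m+\epsilon}\to\mathcal H}\le\|T^t\|_{H^{2m}\to\mathcal H}^{\epsilon/m}.$$
By (4), $\mathcal E(t,\infty)\ge ct^{-3m/(2\epsilon)}$. ∎

## D Proof of Theorem 3

### D.1 The Upper Bound

Let $\|f^*\|_{2m}\le1$. Take $\mathbf g$ from (6), and $u_n'$ from Lemma 3 with $n=\lceil\log_2(2\tau)\rceil$. Then
$$f^*-A_\tau u_n'=\sum_ip_i\big[G_i^\tau g_i+(I-G_i^\tau)(g_i-u_n')\big].$$
Since $G_i^\infty g_i=0$, Lemma 2 gives $\|G_i^\tau g_i\|\le C\tau^{-\epsilon_0/4m}$. By (1), the second term in the bracket has squared norm at most
$$\eta_0\tau\|g_i-u_n'\|^2_{L^2(\mu_i)}\le C/\tau .$$
Finally, $\|T_\tau^tA_\tau u_n'\|\le\|u_n'\|/t\le C\sqrt n/t$. Combining these bounds with (4) proves the claim with $\alpha=\epsilon_0/2m$.

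### D.2 The Lower Bound for Few Local Steps

Let $v$ be a spherical harmonic with $\|v\|=1$ and $Kv=\lambda v$. Then $\|v\|_{2m}^2=1/\lambda$, and $\langle v,A_\tau v\rangle\le C\tau\lambda$ by (1). By (2), we can choose the degree so that $\lambda\ge c/(t\tau)$ and $C\tau\lambda\le1/(4t)$.

Jensen's inequality gives $\|T_\tau^tv\|^2\ge\langle v,T_\tau v\rangle^{2t}\ge\frac12$. By (4), $\mathcal E(t,\tau)\ge c/(t\tau)$. This settles $\tau\le C_2t^4$ for any fixed constant $C_2$.

### D.3 The Lower Bound for Many Local Steps

Fix a smooth $f^*$ with $\kappa(f^*)\ne0$, together with its tuple $\mathbf g$ and misfit $\beta$. Put
$$e=T_\tau^tf^*,\qquad u=\sum_{j<t}T_\tau^jf^*,\qquad D=\langle u,(A_\infty-A_\tau)u\rangle,$$
so that $A_\tau u=f^*-e$. We show that a small $e$ would make $u$ violate Lemma 3(b).

**1) Bounding $u$.** By (1), $|\langle f^*,w\rangle|\le C\|\iota w\|\le C\|A_\tau^{1/2}w\|$ for all $w$. So $f^*=A_\tau^{1/2}v_0$ with $\|v_0\|\le C$. Since $\sqrt x\sum_{j<t}(1-x)^j\le\sqrt t$ on $[0,1]$, we get $\|u\|\le C\sqrt t$.

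If $0\preceq Z\preceq C\tau\,\iota^*\iota$, then $\langle Z^{1/2}v,w\rangle\le C\sqrt\tau\,\|v\|\,\|w\|_0$. By duality, $\|Z^{1/2}v\|_{2m}\le C\sqrt\tau\,\|v\|$. Taking $Z=A_\tau$ and $v=\sum_{j<t}T_\tau^jv_0$ gives $\|u\|_{2m}\le C\sqrt\tau\,t$. Taking $Z=I-G_i^r$ and $v=Z^{1/2}u$ then gives
$$\|G_i^ru\|_{2m}\le C\sqrt\tau\,t\qquad\text{for all real }r\in[0,\tau]. \tag{7}$$

**2) Bounding the accumulated local residuals.** Let $a_i=\eta_0\sum_{r=0}^{\tau-1}G_i^ru$, so that $\Theta_ia_i=(I-G_i^\tau)u$. Then
$$K^{-1}e=K^{-1}f^*-\rho\,a_i\quad\text{on }\Omega_i .$$
The left side has $H^{-m}(\Omega_i)$ norm at most $\|e\|$. By (7), the right side has $H^{2m}(\Omega_i)$ norm at most $C\tau^{3/2}t$. Interpolating by (F1), with weights $\frac23$ and $\frac13$, yields
$$\|a_i\|_{L^2(\mu_i)}\le C\big(1+\|e\|^{2/3}\tau^{1/2}t^{1/3}\big). \tag{8}$$

**3) Bounding $D$.** Let $w_i=G_i^{\tau/2}u$. Since $G_i^\tau-G_i^\infty=P_iG_i^\tau$, we have $D=\sum_ip_i\|w_i\|^2_{H^m(\Omega_i)}$.

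The AM–GM inequality gives $x^{\tau/2}\le\frac1\tau\sum_{r<\tau}x^r$ on $[0,1]$. As $G_i$ commutes with $\Theta_i$, it follows that $\|w_i\|_{L^2(\mu_i)}\le\|a_i\|_{L^2(\mu_i)}/(\eta_0\tau)$. By (F1), (7) and (8),
$$D\le C\sum_i\|w_i\|_{L^2(\Omega_i)}\|w_i\|_{2m}\le C\big(t\tau^{-1/2}+t^{4/3}\|e\|^{2/3}\big). \tag{9}$$

**4) Comparing misfits.** By (6), $\beta(v)=\|\mathbf g\|^2-2\langle f^*,v\rangle+\langle v,A_\infty v\rangle$. Substituting $f^*=A_\tau u+e$ and using $A_\infty\succeq A_\tau$ gives, for every $v\in\mathcal H$,
$$\beta(u)-\beta(v)\le D-2\langle e,u-v\rangle-\langle u-v,A_\tau(u-v)\rangle\le D+2\|e\|\,\|u-v\|.$$
Lemma 3(b) gives $\beta(u)\ge c_1/t$. Take $v=u_n$ from Lemma 3(a), with $n$ a large constant multiple of $t$. Then $\beta(v)\le c_1/(2t)$ and $\|u-v\|\le C\sqrt t$. Since $\|e\|\le\|f^*\|$, inequality (9) gives
$$\frac{c_1}{2t}\le C\big(t\tau^{-1/2}+t^{4/3}\|e\|^{2/3}\big).$$
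If $\tau\ge C_2t^4$ with $C_2$ large, the first term on the right is at most $c_1/(4t)$. Hence $\|e\|^2\ge ct^{-7}$, and (4) completes the proof. ∎

## E Proof of Theorem 4

Each $\hat\Theta_i$ is a mean of independent rank-one operators with bounded Hilbert–Schmidt norm. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives $\Pr(\|\hat\Theta_i-\Theta_i\|\ge x)\le2e^{-cNx^2}$. So with probability at least $1-1/N$,
$$\Delta:=\max_i\|\hat\Theta_i-\Theta_i\|\le C\sqrt{\log N/N}.$$

We work on this event. Let $\xi=1/\tau+\Delta$, and let $q_\epsilon$ be the norm of $T_\infty$ on $H^{m+\epsilon}$. We have
$$\hat T_\tau^t-T_\infty^t=\sum_{j<t}\hat T_\tau^{\,t-1-j}(\hat T_\tau-T_\infty)T_\infty^j .$$
Since $\hat T_\tau$ is a contraction on $\mathcal H$, Lemma 2 gives, for $0\le\epsilon\le\epsilon_0$,
$$\big|\hat{\mathcal E}(t,\tau)^{1/2}-\mathcal E(t,\infty)^{1/2}\big|\le\|(\hat T_\tau^t-T_\infty^t)\iota^*\|\le C\xi^{\epsilon/4m}\sum_{j<t}q_\epsilon^j. \tag{10}$$

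**Odd $d$.** By Theorem 1 and Lemma 1, $q_\epsilon\le1-c_0\underline p+C\epsilon<1$ for a small fixed $\epsilon>0$. The sum in (10) is then bounded uniformly in $t$, and (a) follows from Theorem 1.

**Even $d$, $\tau\ge N^{1/4}$.** Lemma 1 gives $q_\epsilon\le1+C\epsilon^2$. The right side of (10) is therefore at most
$$Ct\exp\Big(C\epsilon^2t-\frac{\epsilon\log N}{16m}\Big).$$
As in the exponential weight method of Davies (1992), we now tune $\epsilon$. Take $\epsilon=64m\log\log N/\log N$, and let $t\le c\log^2N/\log\log N$ with $c$ so small that $C\epsilon^2t\le\frac14\log\log N$. The bound becomes
$$Ct(\log N)^{-15/4}\le Ct^{-3/4}(\log N)^{-1/4}.$$
For large $N$, Theorem 2(a) gives $\hat{\mathcal E}(t,\tau)\asymp t^{-3/2}$.

**Even $d$, $\tau\le N^{1/4}$.** Telescoping over local steps and rounds gives
$$\|\hat T_\tau^t-T_\tau^t\|\le\eta_0t\tau\Delta\le CtN^{-1/4}\sqrt{\log N}.$$
For $t\le N^{1/20}$, this is at most $Ct^{-7/2}N^{-1/40}\sqrt{\log N}$. For large $N$, Theorem 3 gives $\hat{\mathcal E}(t,\tau)\ge ct^{-7}$. ∎
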